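\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}~}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\title{Nonlinear sparse factor analysis without anchors:\\
a sharp threshold and a polynomial-time algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse factor models describe many features through latent factors that each
act on one group of features, such as the genes of a pathway. Guarantees for
recovering these groups usually require anchors, which are features that belong
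to a single group. We determine how far the groups may overlap when there are no
anchors. Suppose the factors are independent, each feature has at most $s$
parent factors, and features with a common parent are dependent. We prove that
the true groups are the unique sparsest explanation of this kind whenever no
group is covered by $s^2-s+1$ others. No invertibility, smoothness or parametric
noise model is assumed. The number $s^2-s+1$ is exact when $s-1$ is a prime
power. With $s^2$ in its place, we give a polynomial-time estimator that
succeeds for arbitrary nonlinear decoders after a small random perturbation of
their linear terms. For well-spread groups and loadings bounded away from zero,
$O(\log G)$ samples suffice for $G$ features, whatever the number of factors.
For smooth decoders, the estimator also recovers the decoder and the factor
values of every sample. Recovery of the groups extends to multiple studies and
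to counts with latent library sizes.
\end{abstract}

\section{Introduction}

A factor analysis of high-dimensional data is usually read through its zero
pattern. The analyst asks which features respond to which latent factor, and
names each factor after its group of features. We call this pattern the mask.

For example, \citet{MK26} fit a nonlinear sparse factor model to platelet gene
expression from several patient groups. The columns of their mask are candidate
pathways, some common to all diseases and some particular to one. Such a reading
is justified only if the data determine the mask, and it is useful only if the
mask can be computed from a moderate sample.

The statistical literature secures both properties with anchor features. Anchors
tolerate noise and lead to algorithms, but they require each pathway to own
genes that take part in no other pathway. The machine learning literature has
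identifiability theorems without anchors. These typically require an invertible
decoder or a special class of decoders. They also compare exact distributions,
and do not supply an efficient procedure.

We ask what is needed in place of anchors. A factor has an anchor exactly when
its group is not covered by \emph{all} the other groups together. We show that
for independent factors, with at most $s$ of them acting on each feature, it is
enough that the group is not covered by $s^2-s+1$ others. This number does not
depend on the number of factors, and it cannot be lowered in general. We then
give a polynomial-time procedure that recovers the mask, the factor values and a
nonparametric decoder from noisy data. We know of no earlier procedure that does
so without anchors or auxiliary information.

\parhead{Overview.} Section~\ref{sec:rel} discusses earlier results.
Section~\ref{sec:methods} gives the model and the estimator.
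Section~\ref{sec:id} states the threshold (Theorem~\ref{thm:id}), the
finite-sample guarantees (Theorems~\ref{thm:mask} and~\ref{thm:main}), and the
extensions to counts and to several studies. Appendix~\ref{sec:proofs} contains
the proofs.

\subsection{Related Work}\label{sec:rel}

\parhead{Methods with anchors.} \citet{M22} and \citet{MK26} identify nonlinear
sparse models from two anchors per factor with equal or proportional means. The
latter build on the linear theory of \citet{B23}. Closest to our work,
\citet{KZ26} recover the mask from thresholded pairwise dependences by a clique
search, assuming one anchor per factor. We start from the same graph, but remove
the anchors and allow errors in the graph. \citet{MG20} describe the masks
compatible with this graph as edge clique covers. In general a minimum cover is
not unique and is NP-hard to find.

\parhead{Nonlinear identifiability without anchors.} Sparsity of the Jacobian
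identifies latent factors under invertibility, or local invertibility, and
further conditions on the decoder \citep{Z22,Ma25,Z26}. \citet{Z25} allow noise.
Piecewise affine decoders with Gaussian or Gaussian mixture priors are treated
by \citet{K22}, \citet{L24} and \citet{W26}. These are population results.

\parhead{Random masks and line graphs.} Correlation graphs are used to learn
random sparse networks and dictionaries in \citet{ABGM14} and \citet{AGM14}.
\citet{C22} recover a random sparse binary matrix from the intersections of its
rows. Our masks are deterministic. The combinatorial core of
Theorem~\ref{thm:id} is a hypergraph analogue of the line graph theorem of
\citet{Wh32}; see \citet{EF80} and \citet{N82} for earlier analogues. When any
two features share at most one parent, the number $s^2-s+1$ is classical, because
larger cliques must have a common parent \citep{D74}. That argument is
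unavailable for general masks. Many copies of the parent sets $\{1,2\}$,
$\{2,3\}$, $\{1,3\}$ form a spurious clique larger than every true group.

\parhead{Borrowed tools.} Our overlap condition is the disjunctness of group
testing \citep{KS64}. The counterexample uses the classical duality of
projective three-space, and the perturbation model is smoothed analysis
\citep{ST04}. To estimate factor values we combine sunflowers \citep{ER60}, the
row distance of \citet{ZLZ17}, and graph distances as in \citet{AC21}.

\section{Methods}\label{sec:methods}

\subsection{Review: The sparse deep generative model}

For one study, \citet{MK26} write
$x_{ij}=f_j(w_j\odot z_i)+\varepsilon_{ij}$ for sample $i\le n$ and feature
$j\le G$. The zeros of $w_j$ hide some of the $K$ factors from feature $j$, and
the noise is Gaussian. They fit this model with independent factors, a
sparsity-inducing prior on the $w_j$, and a neural network with a linear skip
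connection. They also give a negative-binomial version. With $M$ studies, the
mask of study $m$ is $[W^{(S)},W^{(m)}]$, where $W^{(S)}$ is shared.

\subsection{Nonparametric sparse factor model}\label{sec:model}

Let $W\in\{0,1\}^{G\times K}$ be a mask with no zero column, and let $\|W\|_0$
be its number of ones. Define
\[
S_j=\{k:W_{jk}=1\},\quad N_k=\{j:W_{jk}=1\},\quad
N(B)=\bigcup_{k\in B}N_k,\quad \Gamma_j=N(S_j).
\]
Thus $S_j$ holds the parents of feature $j$, and $\Gamma_j$ holds the features
that share a parent with it. We identify column $k$ with the set $N_k$, and put
$\Delta=\max_k|N_k|$.

The pairs $(z_i,x_i)$ are i.i.d., and the factors $z_{i1},\dots,z_{iK}$ are
independent. Given $z_i$, the features are independent, and the law of $x_{ij}$
depends only on $z_{i,S_j}$. When the means exist, the decoder is
\[
f_j(z_{i,S_j})=\E[x_{ij}\mid z_i].
\]
The conditional laws are otherwise arbitrary, and may differ between features.

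\subsection{Estimation}\label{sec:est}

The estimator has four steps. Its tuning parameters are set from the quantities
in the theorems, which we treat as known. The \emph{clipped mean} at level
$\Lambda$ of $N$ numbers is their average after truncation to
$[-\sqrt{N/\Lambda},\sqrt{N/\Lambda}]$. The level is always a large constant
times the logarithm appearing in the relevant theorem.

\parhead{Step 1: Neighborhoods.} Estimate $\Cov(x_{ij},x_{il})$ by twice the
clipped mean, over $i\le n/2$, of
$(x_{2i-1,j}-x_{2i,j})(x_{2i-1,l}-x_{2i,l})/4$. Let $H_j$ contain each $l\ne j$
whose estimate exceeds $\tau+\gamma/2$ in absolute value. Add $j$ itself if there
are more than $q$ such $l$. The integer $q\ge0$ is the number of mistakes
tolerated in each $H_j$.

\parhead{Step 2: Mask.} The set $\Gamma_j$ is a union of at most $s$ columns. We
isolate one of them by subtracting other neighborhoods. Say that a feature $b$
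\emph{splits} a set $A$ if $|A\setminus H_b|>(s+1)q$. Start with an empty list of
columns and repeat the following.
\begin{enumerate}
\item[(a)] For each $j$, let $A_j$ be $H_j$ with the listed columns that contain
$j$ removed. Stop if every $|A_j|\le q$. Otherwise choose $j$ with $|A_j|>q$.
\item[(b)] Set $A=A_j$. Let $t$ be the number of listed columns containing $j$.
\item[(c)] While more than $sq$ members of $A$ split $A$: if $t=s-1$, return to
(b); otherwise draw one such member $b$ uniformly, replace $A$ by
$A\setminus H_b$, and increase $t$ by one.
\item[(d)] List, as a new column, the set of all features that do not split $A$.
\end{enumerate}
Finally, sort the columns lexicographically.

\parhead{Step 3: Factors.} A \emph{sunflower} with core $T$ is a set $A$ of
features such that $T\subseteq S_j$ for $j\in A$ and the petals $S_j\setminus T$
are pairwise disjoint. Petals may be empty. Given $z_{iT}$, the features of a
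sunflower are independent, so the petals act as extra noise.

For each nonempty $T$ of size at most $c$ that lies in some $S_j$, build a
maximal sunflower by scanning the features in order. For factor $k$, select two
of these, $A$ and $A'$, whose cores intersect in exactly $\{k\}$. Make the
smaller of the two as large as possible, allowing $A=A'$. For samples $i\ne h$,
let $\kappa_A(i,h)$ be the clipped mean of $x_{ij}x_{hj}$ over $j\in A$. Put
\begin{align*}
d_A(i,i')&=\max_{h\ne i,i'}|\kappa_A(i,h)-\kappa_A(i',h)|,\\
d_k(i,i')&=\min_h\{d_A(i,h)+d_{A'}(h,i')\}.
\end{align*}
Join $i$ and $i'$ if $d_k(i,i')$ or $d_k(i',i)$ is below a bandwidth. Take two
samples at maximal graph distance, and rank all samples by their distance from
the first. Let $\widehat z_{ik}$ be the rank of $i$ divided by $n$.

\parhead{Step 4: Decoder.} For feature $j$, rerun Step 3 with the values of that
feature set to zero. Bin the resulting estimates of $z_{i,S_j}$ on a regular
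grid. On each bin, let $\widehat f_j$ be the clipped mean of the $x_{ij}$,
truncated to $[-1,1]$. Reflect argument $k$ of $\widehat f_j$ if the rerun is
closer in maximum norm to $1-\widehat z_{\cdot k}$ than to $\widehat z_{\cdot k}$.

\subsection{Negative-binomial model}\label{sec:nb}

For sequencing data, we add a latent library size $\ell_i>0$ that is independent
of $z_i$. Its law is unknown, with mean one and finite variance. Given
$(z_i,\ell_i)$, the features are independent and
\begin{equation}\label{eq:nb}
\E[x_{ij}\mid z_i,\ell_i]=\ell_if_j(z_{i,S_j})>0,\qquad \E x_{ij}^2<\infty.
\end{equation}
This includes the negative-binomial likelihood with unknown dispersions. The
library size makes all features dependent. To correct for this, let $\omega$ be
the median over pairs $j\ne l$ of $\E[x_{ij}x_{il}]/(\E x_{ij}\,\E x_{il})$. In
Step 1, replace the covariance by
\begin{equation}\label{eq:corrected}
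\E[x_{ij}x_{il}]/\omega-\E x_{ij}\,\E x_{il},
\end{equation}
estimating each expectation by a clipped mean.

\section{Identifiability and recovery}\label{sec:id}

We begin with one study and ask when its distribution determines the mask. We
then turn to finite samples, latent library sizes and multiple studies.

\subsection{Single-Study Model}

\subsubsection{Population case}

\begin{assumption}[Sparsity]\label{a:sparse}
Each row of $W$ has at most $s$ ones, where $s\ge2$. Each column has at least two
ones.
\end{assumption}

\begin{assumption}[Pairwise faithfulness]\label{a:faith}
Any two features with a common parent are dependent.
\end{assumption}

A factor with only one child could be absorbed into the noise.
Assumption~\ref{a:faith} rules out exact cancellations. The next definition
replaces the anchor assumption.

\begin{definition}[Disjunct mask]
The mask is $(d,D)$-disjunct, where $D\ge1$, if $|N_k\setminus N(B)|\ge D$ for
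every factor $k$ and every set $B$ of at most $d$ other factors.
\end{definition}

\begin{remark}\label{r:random}
A mask with one anchor per factor is $(d,1)$-disjunct for every $d$. For an
example with no anchors, draw the $S_j$ independently and uniformly among sets of
size $s$, with $K\ge2s^3$ and $G\ge CsK\log K$ for a large constant $C$. A
feature contains $k$ and avoids $s^2$ given other factors with probability at
least $s/(2K)$. By Chernoff's inequality and a union bound, with high probability
the mask is $(s^2,D)$-disjunct with $D\ge Gs/(4K)\ge\Delta/8$.
\end{remark}

\begin{theorem}\label{thm:id}
Suppose Assumptions~\ref{a:sparse} and~\ref{a:faith} hold and $W$ is
$(s^2-s+1,1)$-disjunct. Let $\widehat W$ be the mask of any model in
Section~\ref{sec:model}, with any number of factors, that satisfies
Assumption~\ref{a:faith} and gives the same law of $x_i$.
\begin{enumerate}
\item Each row of $\widehat W$ has at least as many ones as the same row of $W$.
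\item If $\|\widehat W\|_0\le\|W\|_0$, then $\widehat W=W$ up to the order of the
columns. In particular, $K$ and $W$ are identifiable among models satisfying the
hypotheses.
\item $W$ can be computed from the set of dependent pairs in time $G^{O(s^2)}$.
\item The threshold is sharp. If $s=2$ or $s-1$ is a prime power, there are two
linear Gaussian models with the same law whose masks have no column in common.
Both satisfy Assumptions~\ref{a:sparse} and~\ref{a:faith}, have exactly $s$ ones
in each row, and are $(s^2-s,1)$-disjunct.
\end{enumerate}
\end{theorem}

The argument, given in Appendix~\ref{sec:p1}, runs as follows. (1) A feature with
$r$ parents has $r$ mutually independent neighbors, so any competing model gives
it at least $r$ parents. (2) If it has exactly $r$, each such choice of neighbors
matches the true parents to the competing ones. (3) Two different matchings would
let us cover a true column by $s^2-s+1$ others. (4) The matchings are therefore
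unique, and they agree between features.

\begin{remark}
For $s=3$, it suffices that no pathway is covered by seven others. Six does not
suffice, as an example with 35 features and 15 factors shows. For general $s$,
applying part 4 with the largest prime below $s$ shows that the threshold is
$(1-o(1))s^2$.
\end{remark}

\begin{remark}
Assumption~\ref{a:faith} cannot simply be dropped. Take standard Gaussian factors
and noise, and features with means $z_1$, $z_2$, $z_1+z_2$ and $z_1-z_2$. A
rotation by $45^\circ$ gives a different mask with the same number of ones.
\end{remark}

\subsubsection{Finite-sample case}

When loadings have both signs, some covariances between features with a common
parent will be close to zero. We therefore allow exceptions.

\begin{assumption}[Covariance gap]\label{a:gap}
We have $\E x_{ij}^4\le1$ for all $j$. There are $\tau\ge0$ and $\gamma>0$ such
that, for each $j$, all but at most $q$ features $l\ne j$ satisfy
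\[
|\Cov(x_{ij},x_{il})|\ge\tau+\gamma\ \text{ if }l\in\Gamma_j,\qquad
|\Cov(x_{ij},x_{il})|\le\tau\ \text{ if }l\notin\Gamma_j.
\]
\end{assumption}

Throughout, $0<\delta\le1/2$, and $C$ denotes a universal constant unless stated
otherwise.

\begin{theorem}\label{thm:mask}
Suppose Assumptions~\ref{a:sparse} and~\ref{a:gap} hold and $W$ is
$(s^2,D)$-disjunct with $D>2s^2q$. Let $n\ge C\gamma^{-2}\log(G/\delta)$. With
probability at least $1-\delta$ over the sample, Steps 1 and 2 return exactly the
columns of $W$, in expected time $O(nG^2+sKG^2)$.
\end{theorem}

\begin{remark}
The proof uses only the covariance gap, so the factors may be dependent as long
as the gap survives. The exceptions may be placed adversarially. For an example
with no exceptions, suppose the factors are independent with variances at least
$v$, and $\partial_kf_j\ge a>0$ for $k\in S_j$. Nondecreasing functions of
independent variables have nonnegative covariance \citep{H60}. Applying this to
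$f_j-az_k$, $f_l-az_k$ and $z_k$ gives the gap with $\tau=q=0$ and $\gamma=a^2v$.
\end{remark}

We next remove all assumptions on the covariances and on the shape of the
decoder, by perturbing its skip connection.

\begin{assumption}[Perturbed skip weights]\label{a:skip}
The factors have finite variances, all at least $v>0$, and
\[
f_j(z)=f_j^0(z_{S_j})+\sum_{k\in S_j}b_{jk}z_k .
\]
The functions $f_j^0$ are fixed and arbitrary. The $b_{jk}$ are drawn once,
independently, from densities bounded by $1/\rho$. For every value of these
weights, $\E x_{ij}^4\le1$.
\end{assumption}

Moments of the data are always taken with the weights held fixed. Let
$\pi(\beta)$ be the probability, over the weights, that
$|\Cov(x_{ij},z_{ik})|<\beta$ for some $j$ and $k\in S_j$. This covariance is
affine in $b_{jk}$ with slope at least $v$, so
\begin{equation}\label{eq:pi}
\pi(\beta)\le 2sG\beta/(\rho v).
\end{equation}

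Factors are defined only up to element-wise transformations. To estimate them we
fix the quantile scale.

\begin{assumption}[Smoothness]\label{a:smooth}
The factors are uniform on $[0,1]$. For every value of the weights,
$\E[x_{ij}^4\mid z_i]\le1$, and $\nabla f_j$ is bounded in norm by $L$ and is
$L$-Lipschitz.
\end{assumption}

\begin{definition}[Resolved mask]
The mask is $(p,c)$-resolved if each factor $k$ has two sunflowers, possibly
equal, of at least $p$ features each, whose cores have size at most $c$ and
intersect in exactly $\{k\}$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:sparse} and~\ref{a:skip} hold and $W$ is
$(s^2,D)$-disjunct. Put $r=\lceil D/(2s^2)\rceil$, fix $\beta>0$, and let
\begin{equation}\label{eq:n}
n\ge C\Big(\frac{s\Delta}{r\rho\beta}\Big)^2\Big(\frac G\delta\Big)^{2/r}
\log\frac G\delta .
\end{equation}
\begin{enumerate}
\item With probability at least $1-2\delta-\pi(\beta)$, Steps 1 and 2 return
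exactly the columns of $W$, in expected time $O(nG^2+sKG^2)$.
\item Suppose also that Assumption~\ref{a:smooth} holds and $W$ is
$(p,c)$-resolved, with $c\le s$. Put
\[
\Lambda=\log(nG/\delta),\qquad
\epsilon=\sqrt{\Lambda/p}+(\Lambda/n)^{1/\max(2,\,2c-1)} .
\]
With probability at least $1-3\delta-\pi(\beta)$, after relabeling the factors
and replacing some $z_k$ by $1-z_k$,
\[
\max_{i,k}|\widehat z_{ik}-z_{ik}|\le C'\epsilon,\qquad
\max_j\|\widehat f_j-f_j\|_\infty\le C'\big\{\epsilon+(\Lambda/n)^{1/(s+2)}\big\}.
\]
Here $C'$ depends only on $s$, $L$ and $\rho$. Steps 3 and 4 take time
$2^{O(s)}\mathrm{poly}(n,G)$.
\item The mask is always $(p,s)$-resolved with
$p=\max\{\lfloor D^{1/s}/s\rfloor,\lceil D/K^{s-1}\rceil\}$. If it is
$(d,D)$-disjunct, it is also $(p,1)$-resolved with
$p=\min\{D,\lfloor d/s\rfloor\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:p3}. The perturbation leaves each feature with
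few small covariances, so Theorem~\ref{thm:mask} applies. It also makes the mean
vector of a large sunflower an embedding of its core. Hence $d_A$ measures
distance in the core. Passing through an intermediate sample then removes every
coordinate except the one common to both cores.

\begin{remark}
By \eqref{eq:pi}, a polynomial number of samples suffices for every
$(s^2,1)$-disjunct mask and every choice of the $f_j^0$. If
$D\ge s^2\log(G/\delta)$, then \eqref{eq:n} holds once
$n\ge C\{s^3\Delta/(D\rho\beta)\}^2\log(G/\delta)$. The sample size is then
logarithmic in $G$ when $s$, $\Delta/D$, $1/\rho$ and $1/\beta$ are bounded. By
part 3, the errors in part 2 tend to zero polynomially in $D$ and $n$, up to
logarithms, with exponents that do not depend on $K$.
\end{remark}

\begin{remark}
Under Gaussian noise of variance $\sigma^2$, moving $z_{ik}$ by $t$ changes the
law of the data by at most $\Delta L^2t^2/(2\sigma^2)$ in Kullback--Leibler
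divergence. No estimator can therefore improve on the order $\Delta^{-1/2}$, even
if everything else is known. The term $\sqrt{\Lambda/p}$ is optimal up to the
logarithm whenever $p$ is of order $\Delta$, as in Remark~\ref{r:random} with $K$
fixed.
\end{remark}

\subsubsection{Negative-binomial case}

\citet{MK26} treat known library sizes and leave latent ones open. In our setting
the mask can be recovered whatever their distribution.

\begin{theorem}\label{thm:nb}
Consider models of the form \eqref{eq:nb} in which more than half of all pairs of
features have no common parent.
\begin{enumerate}
\item Parts 1 and 2 of Theorem~\ref{thm:id} hold within this class, with
Assumption~\ref{a:faith} read as $\Cov(f_j,f_l)\ne0$ for features with a common
parent.
\item Suppose the counts are rescaled so that $\E x_{ij}^4\le1$ and
$\E x_{ij}\ge\mu>0$. Then Theorem~\ref{thm:mask} holds with the gap imposed on
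$\Cov(f_j,f_l)$, provided $n\ge C\mu^{-6}\gamma^{-2}\log(G/\delta)$.
\end{enumerate}
\end{theorem}

\subsection{Multi-Study Model}

Suppose study $m$ follows Section~\ref{sec:model} with mask $[W^{(S)},W^{(m)}]$
and has $n_m$ samples. \citet{MK26} define the canonical shared supports as the
columns that occur in every study. The remaining columns are the canonical
study-specific supports.

\begin{theorem}\label{thm:multi}
\leavevmode
\begin{enumerate}
\item If each study satisfies the hypotheses of Theorem~\ref{thm:id}, the
canonical shared and study-specific supports are identifiable. If each satisfies
those of Theorem~\ref{thm:mask}, they are recovered with probability at least
$1-M\delta$.
\item Suppose instead that $W^{(S)}$ satisfies Assumption~\ref{a:sparse} and is
$(s^2,D)$-disjunct with $D>2s^2q$, and that all fourth moments are at most one.
Suppose that for each $j$, all but $q$ features $l\ne j$ satisfy the following.
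If $j$ and $l$ have a common parent in $W^{(S)}$, their absolute covariance is at
least $\gamma$ in every study. Otherwise, there is a study in which they have no
common parent. If $\min_mn_m\ge C\gamma^{-2}\log(GM/\delta)$, then $W^{(S)}$ is
recovered in expected polynomial time with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Part 2 places no sparsity or disjunctness condition on the study-specific masks.
The shared groups can thus be recovered even when no single study satisfies
Theorem~\ref{thm:id}.

\section{Conclusion}

For independent factors, anchors can be replaced by a limit on how the groups
cover one another. We found the exact limit for identifying the mask. Slightly
above it, a polynomial-time estimator recovers the mask from noisy data, and for
smooth perturbed decoders it also recovers the factor values and the decoder.

Three qualifications remain. The anchor theorems of \citet{MK26} allow strongly
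dependent factors, whereas we allow dependence only through the gap in
Theorem~\ref{thm:mask}. Our error in the decoder vanishes as the number of
features grows, and we do not claim to identify the decoder exactly for fixed
$G$. Finally, the threshold is sharp over all faithful models; a smaller one may
hold for generic decoders.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:id}}\label{sec:p1}

A \emph{clique} is a set of features any two of which have a common parent in
$W$. For $k\in S_j$, put
\[
Q_k(j)=\{b:S_b\cap S_j=\{k\}\}.
\]
A \emph{claw} at $j$ is a choice of $b_k\in Q_k(j)$ for each $k\in S_j$ such that
the sets $S_{b_k}$ are pairwise disjoint. In the next two lemmas, $W$ is
$(s^2-s+1,1)$-disjunct, and $j$ is a feature with $r=|S_j|\ge1$ parents.

\begin{lemma}\label{l:claw}
Each $Q_k(j)$ is nonempty, and each of its members belongs to a claw at $j$.
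Moreover, $\bigcap_{b\in Q_k(j)}\Gamma_b=N_k$.
\end{lemma}

\begin{proof}
Build a claw one member at a time, starting from the given member if there is
one. To add $b_l$, we need a feature in $N_l$ whose parents avoid
$S_j\setminus\{l\}$ and the parents of the earlier members. This forbidden set
does not contain $l$, and its size is at most $(r-1)+(r-1)(s-1)\le s^2-s$. So
such a feature exists.

Clearly $N_k\subseteq\Gamma_b$ for $b\in Q_k(j)$. If $a\notin N_k$, then
$(S_j\setminus\{k\})\cup S_a$ omits $k$ and has size at most $2s-1\le s^2-s+1$.
Some $b\in N_k$ avoids this set. Then $b\in Q_k(j)$ and $a\notin\Gamma_b$.
\end{proof}

\begin{lemma}\label{l:cover}
At least $r$ cliques are needed to cover $\Gamma_j$. Any $r$ cliques that cover
$\Gamma_j$ can be labeled $(C_k)_{k\in S_j}$ so that
$Q_k(j)\subseteq C_k\subseteq N_k$.
\end{lemma}

\begin{proof}
A clique contains at most one member of a claw, which gives the first claim.

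Now let $r$ cliques cover $\Gamma_j$. Form a bipartite graph by joining
$k\in S_j$ to a clique $C$ of the cover when $C\cap Q_k(j)\ne\emptyset$. Each claw
gives a perfect matching of this graph. By Lemma~\ref{l:claw}, every edge lies in
a perfect matching. We show that every $k$ has degree one.

Suppose $k$ has degree $t\ge2$. Each clique $C$ adjacent to $k$ is also adjacent
to some $l_C\ne k$, as one sees from a perfect matching that uses another edge at
$k$. Choose $b_C\in C\cap Q_{l_C}(j)$. A feature in $N_k$ either has a parent in
$S_j\setminus\{k\}$ or lies in $Q_k(j)$. In the second case it belongs to a
clique $C$ adjacent to $k$, so it shares a parent with $b_C$. Thus
$N_k\subseteq N(B)$ for
\[
B=(S_j\setminus\{k\})\cup\bigcup_CS_{b_C}.
\]
This set omits $k$ and has size at most $(t+1)(s-1)$. Disjunctness forces
$t\ge s$, so $t=r=s$. Hence a factor of degree at least two is adjacent to all
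$s$ cliques.

Take any $l\in S_j\setminus\{k\}$. If $l$ had a single neighbor $C$, the edge
between $k$ and $C$ would lie in no perfect matching. So $l$ is also adjacent to
all $s$ cliques, and we may choose $b_C\in C\cap Q_l(j)$ for every $C$. Each
feature in $N_k$ lies in some $C$, so it shares a parent with $b_C$. Thus
$N_k\subseteq N(B')$ for $B'=\bigcup_CS_{b_C}$. These $s$ sets all contain $l$ and
omit $k$, so $|B'|\le1+s(s-1)$. This contradicts disjunctness.

The graph is therefore a single perfect matching, which labels the cliques so
that $Q_k(j)\subseteq C_k$. Since $C_k$ is a clique, the last claim of
Lemma~\ref{l:claw} gives $C_k\subseteq N_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Features with no common parent are independent. So in both models, two features
have a common parent exactly when they are dependent. Each column of $\widehat W$
is therefore a clique. A feature $j$ with a parent in $W$ has at least one
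neighbor, by Assumption~\ref{a:sparse}. Hence the dependent pairs determine
$\Gamma_j$, and the columns of $\widehat W$ that contain $j$ cover $\Gamma_j$.
Part 1 follows from Lemma~\ref{l:cover}.

\emph{Part 2.} By part 1, the two masks have equal row sums. By
Lemma~\ref{l:cover}, the columns of $\widehat W$ containing $j$ can be labeled
$C(j,k)$, $k\in S_j$, with $Q_k(j)\subseteq C(j,k)\subseteq N_k$. Among these
columns only $C(j,k)$ is contained in $N_k$, because $Q_l(j)$ is nonempty and
disjoint from $N_k$ for $l\ne k$.

Given $j,j'\in N_k$, choose $b\in Q_k(j)\cap Q_k(j')$, which requires avoiding at
most $2s-2$ factors. Both $C(j,k)$ and $C(j',k)$ contain $b$ and lie in $N_k$, so
both are the column $C(b,k)$. Thus $C(j,k)$ contains every $j'\in N_k$, and equals
$N_k$. The columns of $\widehat W$ through each feature are now exactly those of
$W$, so the masks agree. If the second model also satisfies the hypotheses, part
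1 with the roles exchanged gives $\|\widehat W\|_0\le\|W\|_0$.

\emph{Part 3.} Choose $b_1,\dots,b_{s+1}\in N_k$, not necessarily distinct, with
the sets $S_{b_a}\setminus\{k\}$ pairwise disjoint. Each choice avoids at most
$s(s-1)$ factors. No feature has a parent in all $s+1$ of these sets, so
$N_k=\bigcap_a\Gamma_{b_a}$. List all intersections of $s+1$ neighborhoods that
are cliques. There are at most $G^{s+1}$, and they include every true column. For
each $j$, find a smallest cover of $\Gamma_j$ from this list by trying all
families of size at most $s$. It has $|S_j|$ members. By Lemmas~\ref{l:claw}
and~\ref{l:cover}, its members satisfy $\bigcap_{b\in C_k}\Gamma_b=N_k$.

\emph{Part 4.} Let the features be the lines of three-dimensional projective
space over the field with $s-1$ elements. Let $W$ record the points on each line,
and let $\widehat W$ record the planes through it. For $s=2$, use the edges,
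vertices and faces of a tetrahedron.

Each line has $s$ points and lies in $s$ planes. Two distinct lines share at most
one point and at most one plane, and they share a point exactly when they share a
plane. Hence $WW^\top=\widehat W\widehat W^\top$. With standard Gaussian factors
and noise, $Wz+\varepsilon$ and $\widehat Wz+\varepsilon$ have the same law.
Features with a common parent have covariance one.

In either mask, a column has $s^2-s+1$ ones and two columns share exactly one
row. Both masks are therefore $(s^2-s,1)$-disjunct. The lines through a point do
not lie in one plane, so the masks have no column in common.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mask}}

\begin{lemma}\label{l:clip}
Let $Y_1,\dots,Y_N$ be independent with $\E Y_a^2\le1$. With probability at least
$1-2e^{-\Lambda}$, their clipped mean at level $\Lambda$ is within
$3\sqrt{\Lambda/N}$ of $N^{-1}\sum_a\E Y_a$.
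\end{lemma}

\begin{proof}
Let $u=\sqrt{N/\Lambda}$. Since $(|y|-u)_+\le y^2/(4u)$, clipping changes each
mean by at most $1/(4u)$. The centered clipped variables are bounded by $2u$ and
have variance at most one. Bernstein's inequality bounds their average by
$(\sqrt2+4/3)/u$ with the stated probability.
\end{proof}

\begin{lemma}\label{l:peel}
Let $W$ satisfy Assumption~\ref{a:sparse} and be $(s^2,D)$-disjunct with
$D>2s^2q$. If $|H_j\triangle\Gamma_j|\le q$ for all $j$, then Step 2 returns the
columns of $W$ in expected time $O(sKG^2)$.
\end{lemma}

\begin{proof}
Suppose inductively that the list contains only true columns. If all parents of
$j$ are listed, then $|A_j|\le q$. Otherwise $|A_j|\ge D-q>q$. So the procedure
stops exactly when the list is complete, and any chosen $j$ has an unlisted
parent.

Consider an attempt that starts at (b). Let $B$ consist of the listed parents of
$j$ and all parents of the features drawn so far in this attempt. Put
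\[
R=S_j\setminus B,\qquad A^*=\Gamma_j\setminus N(B)=N(R)\setminus N(B).
\]
Since $t\le s-1$ throughout, we have $|B|\le s(s-1)$ and $|A\triangle A^*|\le sq$.
For any feature $b$, the size of $A\setminus H_b$ is then within $(s+1)q$ of the
size of
\[
A^*\setminus\Gamma_b=N(R\setminus S_b)\setminus N(B\cup S_b).
\]
This set is empty if $R\subseteq S_b$. Otherwise it has at least $D$ members,
because $|B\cup S_b|\le s^2$. Since $D>2(s+1)q$, we conclude that
\begin{equation}\label{eq:split}
b\text{ splits }A\quad\text{if and only if}\quad R\not\subseteq S_b .
\end{equation}
A draw replaces $R$ by $R\setminus S_b$, so $R$ never becomes empty.

If $R=\{k\}$, no member of $A^*$ splits $A$. The loop in (c) ends, and by
\eqref{eq:split} step (d) lists exactly $N_k$. This column is new.

If $R$ contains two factors $k$ and $l$, every feature in
$N_l\setminus N(B\cup\{k\})$ lies in $A^*$ and splits $A$. At least $D-sq>sq$ of
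these lie in $A$, so the loop does not end. A draw falls outside $A^*$ with
probability at most $sq/D<1/(2s)$. A draw inside $A^*$ strictly shrinks $R$. If all
draws fall inside $A^*$, then $|R|\le s-t$ throughout, and the attempt reaches
(d). Each attempt thus succeeds with probability at least $1/2$. An attempt costs
$O(sG^2)$ operations, as does step (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
The products in Step 1 have mean $\Cov(x_{ij},x_{il})/2$ and second moment at
most one. By Lemma~\ref{l:clip} and a union bound, all covariance errors are below
$\gamma/2$ with probability at least $1-\delta$. Then each $H_j$ has at most $q$
mistakes among the features $l\ne j$.

The decision on $j$ itself is correct. If $S_j$ is empty, at most $q$ features
pass the threshold. Otherwise at least $\max(D,2)-1-q>q$ do. Now apply
Lemma~\ref{l:peel}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:p3}

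\begin{proof}[Proof of part 1]
Take
\[
\tau=0,\qquad q=r-1,\qquad
\gamma=\frac{r\rho\beta}{6s\Delta}\Big(\frac\delta G\Big)^{1/r}.
\]
Then $D>2s^2q$. Features with no common parent have covariance zero.

Fix $j$ and condition on its weights. They determine
$\beta_{jk}=\Cov(f_j,z_{ik})$. Suppose $|\beta_{jk}|\ge\beta$ for all $k\in S_j$.
For $l\in\Gamma_j\setminus\{j\}$,
\[
\Cov(x_{ij},x_{il})=\Cov(f_j,f_l^0)+\sum_{k\in S_j\cap S_l}b_{lk}\beta_{jk}.
\]
These quantities are conditionally independent over $l$. Each lies in
$(-\gamma,\gamma)$ with probability at most $2\gamma/(\rho\beta)$. There are at
most $s\Delta$ of them, so the probability that $r$ or more lie in this interval
is at most
\[
\binom{s\Delta}{r}\Big(\frac{2\gamma}{\rho\beta}\Big)^r
\le\Big(\frac{6s\Delta\gamma}{r\rho\beta}\Big)^r=\frac\delta G .
\]
Thus Assumption~\ref{a:gap} holds with probability at least
$1-\delta-\pi(\beta)$. Condition \eqref{eq:n} is the sample size that
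Theorem~\ref{thm:mask} requires.
\end{proof}

We turn to part 2. We analyze Steps 3 and 4 when they are given the true mask,
and intersect with the event of part 1 at the end. The selected sunflowers are
then nonrandom. In the rest of this subsection, constants may depend on $s$, $L$
and $\rho$. We may assume that $\epsilon$ is below a small constant, since
otherwise both bounds are trivial. We also use $K\le sG$ in union bounds.

Each selected sunflower has at least $p/s$ features. Indeed, a maximal sunflower
contains all features whose petal is empty. Every nonempty petal of another
sunflower with the same core meets one of its petals, and each of its petals
meets at most $s$ of those.

For a selected sunflower $A$ with core $T$, define
\[
g_j(u)=\E[x_{ij}\mid z_{iT}=u],\qquad g(u)=|A|^{-1/2}(g_j(u))_{j\in A},\qquad
u\in[0,1]^T.
\]
By Assumption~\ref{a:smooth}, $\|g\|\le1$. The Jacobian $Dg$ is bounded by $L$ and
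is $L$-Lipschitz in operator norm.

\begin{lemma}\label{l:embed}
There is a constant $a>0$ such that, with probability at least $1-\delta/3$ over
the weights, every selected sunflower satisfies
\begin{equation}\label{eq:embed}
a\|u-u'\|\le\max_{y\in[0,1]^T}|\langle g(u')-g(u),g(y)\rangle|\le L\|u-u'\|
\qquad\text{for all }u,u'.
\end{equation}
\end{lemma}

\begin{proof}
The upper bound follows from $\|g\|\le1$ and $\|Dg\|\le L$. For a unit vector
$\theta$, put
\[
J(u,u',\theta)=\int_0^1Dg\big((1-t)u+tu'\big)\,\theta\,dt .
\]
Coordinate $j$ of $|A|^{1/2}J$ is a nonrandom number plus
$\sum_{k\in T}b_{jk}\theta_k$. Some $|\theta_k|$ is at least $s^{-1/2}$. So this
coordinate has absolute value below $\rho/(8\sqrt s)$ with probability at most
$1/4$, independently over $j$. By Hoeffding's inequality,
$\|J\|\ge\rho/(8\sqrt{2s})$ with probability at least $1-e^{-|A|/8}$.

The map $J$ is $L$-Lipschitz in each argument, and $|A|\ge\Lambda/(s\epsilon^2)$.
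Take a union bound over a net of constant size and over the at most $2K$ selected
sunflowers. With the stated probability,
$\|J\|\ge\lambda:=\rho/(16\sqrt s)$ everywhere. In particular $\lambda\le L$.

Write $u'=u+t\theta$ with $t>0$, so that $g(u')-g(u)=tJ(u,u',\theta)$. Let
$t_0=\lambda/(4L\sqrt s)$. We find $y,y'$ in the cube with
\begin{equation}\label{eq:test}
\langle g(u')-g(u),\,g(y')-g(y)\rangle\ge t\,t_0\lambda^2/2 .
\end{equation}
If $t\ge t_0$, take $y=u$ and $y'=u'$. Otherwise take
$y=(1-2t_0)u+t_0\mathbf 1$ and $y'=y+t_0\theta$. Both lie in the cube, and
$\|y-u\|$ and $\|y'-u'\|$ are at most $2t_0\sqrt s$. Hence
$\|J(y,y',\theta)-J(u,u',\theta)\|\le\lambda/2$, which gives \eqref{eq:test}. One
of $y$ and $y'$ then gives the lower bound with $a=t_0\lambda^2/4$.
\end{proof}

\begin{lemma}\label{l:metric}
Suppose \eqref{eq:embed} holds. There is $\zeta=C\epsilon$ such that, with
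probability at least $1-\delta/3$, the following hold for all $k$. Every point of
$[0,1]$ is within $\zeta$ of some $z_{ik}$. The empirical distribution function of
the $z_{ik}$ is within $\zeta$ of the uniform one. For all $i,i'$,
\begin{equation}\label{eq:metric}
a|z_{ik}-z_{i'k}|-C\zeta\le d_k(i,i')\le L|z_{ik}-z_{i'k}|+C\zeta .
\end{equation}
Moreover, \eqref{eq:metric} holds in every rerun of Step 4.
\end{lemma}

\begin{proof}
Let $T$ and $T'$ be the cores selected for $k$. Given $z_{iT}$ and $z_{hT}$, with
$i\ne h$, the products $x_{ij}x_{hj}$ for $j\in A$ are independent, because the
petals are disjoint. Their second moments are at most one. Lemma~\ref{l:clip} and
a union bound give
\begin{equation}\label{eq:kernel}
|\kappa_A(i,h)-\langle g(z_{iT}),g(z_{hT})\rangle|\le C\epsilon
\end{equation}
for all $i\ne h$ and all selected $A$. Setting one feature to zero changes a
clipped mean by at most $|A|^{-1/2}\le C\epsilon$. So \eqref{eq:kernel} also holds
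in the reruns.

We have $|T\cup T'|\le2c-1$ and $n\epsilon^{2c-1}\ge\Lambda$. Apply Chernoff's
inequality to a grid with side a large multiple of $\epsilon$. It shows that every
point of $[0,1]^{T\cup T'}$ is within $\zeta$ of at least three samples. The claim
on distribution functions follows from the Dvoretzky--Kiefer--Wolfowitz
inequality. With large enough constants, all these events hold together with the
stated probability.

One of the three samples near the maximizer in \eqref{eq:embed} differs from $i$
and $i'$. Combining this with \eqref{eq:kernel} gives
\[
a\|z_{iT}-z_{i'T}\|-C\zeta\le d_A(i,i')\le L\|z_{iT}-z_{i'T}\|+C\zeta,
\]
and likewise for $A'$. Both cores contain $k$, so the triangle inequality gives
the lower bound in \eqref{eq:metric}. Since $T\cap T'=\{k\}$, there is a point of
$[0,1]^{T\cup T'}$ that agrees with $z_i$ on $T$ and with $z_{i'}$ on
$T'\setminus\{k\}$. A sample $h$ within $\zeta$ of it gives the upper bound.
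\end{proof}

\begin{lemma}\label{l:rank}
On the event of Lemma~\ref{l:metric}, Step 3 with bandwidth a suitable multiple of
$\zeta$ gives $\max_i|\widehat z_{ik}-z_{ik}|\le C\zeta$, after possibly replacing
$z_k$ by $1-z_k$. The same holds for each rerun.
\end{lemma}

\begin{proof}
Write $u_i=z_{ik}$. By \eqref{eq:metric}, we can choose the bandwidth so that all
pairs within $3\zeta$ are joined, while joined pairs are within $C_1\zeta$. Every
subinterval of length $2\zeta$ contains a sample, so the graph distance satisfies
\[
\frac{|u_i-u_h|}{C_1\zeta}\le\dist(i,h)\le\frac{|u_i-u_h|}{\zeta}+1 .
\]
Put $C_2=C_1(C_1+3)$. We claim that
\begin{equation}\label{eq:order}
u_o\le u_i\ \text{ and }\ u_{i'}\ge u_i+C_2\zeta
\quad\Longrightarrow\quad\dist(o,i')>\dist(o,i).
\end{equation}
On a shortest path from $o$ to $i'$, let $h$ be the first vertex with
$u_h\ge u_i$. Then $u_h\le u_i+C_1\zeta$. Hence $\dist(h,i)\le C_1+1$, whereas
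$\dist(h,i')\ge C_1+2$. This proves \eqref{eq:order}, and its mirror image holds in
the same way.

Let $o,o'$ be the pair at maximal distance, with ranks computed from $o$. After a
reflection, assume $u_o\le u_{o'}$. Some sample has $u\le\zeta$. If
$u_o\ge(C_2+1)\zeta$, the mirror image of \eqref{eq:order} would place that sample
farther from $o'$ than $o$ is. So $u_o<(C_2+1)\zeta$.

Put $C_3=C_1(C_2+3)+C_2+1$, and suppose $u_{i'}\ge u_i+C_3\zeta$. If $u_i\ge u_o$,
then \eqref{eq:order} ranks $i$ before $i'$. If $u_i<u_o$, then
$\dist(o,i)\le C_2+2<\dist(o,i')$, with the same conclusion. Thus
$\widehat z_{ik}$ lies between the values of the empirical distribution function
at $u_i-C_3\zeta$ and $u_i+C_3\zeta$. The lemma follows.
\end{proof}

\begin{proof}[Proof of part 2]
Lemmas~\ref{l:embed}--\ref{l:rank} give the bound for the factors. Since
$\epsilon$ is small, the reflections in Step 4 orient each rerun like
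$\widehat z$.

Use bins of side $\eta$, where $1/\eta$ is an integer and $\eta$ is of the order
of a large multiple of $\epsilon+(\Lambda/n)^{1/(s+2)}$. We can ensure that the
errors in the factors are below $\eta/4$. A bin then contains every sample whose
true factors, in the orientation of the rerun, lie in the concentric cube of side
$\eta/2$. By Chernoff's inequality, each such cube contains at least
$n(\eta/2)^s/2$ samples.

Condition on all factors and all features other than $j$. This fixes the bins of
the rerun for $j$. The $x_{ij}$ are then independent over $i$, with means
$f_j(z_{i,S_j})$. By Lemma~\ref{l:clip}, the clipped mean in a bin is within
$C\sqrt{\Lambda/(n\eta^s)}\le C\eta$ of the average of these means. That average is
within $C\eta$ of $f_j$ throughout the bin, since $f_j$ is Lipschitz. There are at
most $nG$ bins in all, so these events fail with total probability at most
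$\delta/3$.

There are at most $2^sG$ candidate cores. All other operations in Steps 3 and 4
are polynomial in $n$ and $G$.
\end{proof}

\begin{proof}[Proof of part 3]
We recall the argument of \citet{ER60}, allowing repeated sets. Any list of
$t!\,p^{t+1}$ sets of size at most $t$ contains a sunflower of $p$ members. This
is clear for $t=0$ or $p=1$. Otherwise, take a maximal pairwise disjoint sublist.
If it has $p$ members, we are done. If not, there are at most $p-1$ empty sets, and
its union has at most $t(p-1)$ elements and meets every nonempty set. Some element
then lies in at least $(t-1)!\,p^t$ sets. Remove it from those sets and use
induction.

Apply this with $t=s-1$ to the sets $S_j\setminus\{k\}$. Any $D$ features of $N_k$
then contain a sunflower of size $\lfloor D^{1/s}/s\rfloor$ whose core contains
$k$. They also contain $\lceil D/K^{s-1}\rceil$ features with identical parent
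sets, which form a sunflower. Choose the larger sunflower, and call its core $T$.
Repeat the construction within $N_k\setminus N(T\setminus\{k\})$, which has at least
$D$ members. The two cores intersect in $\{k\}$.

For the last claim, choose $p$ features of $N_k$ one at a time, each avoiding the
earlier petals. This excludes fewer than $d$ factors, so at least $D$ candidates
remain at each stage. Fewer than $D$ features have already been used.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nb}}

\begin{proof}
For $j\ne l$ we have $\E x_{ij}=\E f_j$ and
$\E[x_{ij}x_{il}]=\E[\ell_i^2]\,\E[f_jf_l]$. The ratio in Section~\ref{sec:nb}
equals $\E\ell_i^2$ whenever $j$ and $l$ have no common parent. These pairs are a
majority, so $\omega=\E\ell_i^2\ge1$, and \eqref{eq:corrected} equals
$\Cov(f_j,f_l)$. The law of the data therefore determines which pairs have a
common parent. Parts 1 and 2 of Theorem~\ref{thm:id} use nothing else about the
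law.

Suppose all the expectations are estimated within $\xi$, where $\xi$ is at most a
small multiple of $\mu^3$. The ratios, their median and \eqref{eq:corrected} are
then estimated within $C\xi/\mu^3$. By Lemma~\ref{l:clip}, the stated sample size
makes this error less than $\gamma/2$ with probability at least $1-\delta$. The
rest of the proof of Theorem~\ref{thm:mask} is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}

\begin{proof}
The canonical supports are functions of the sets of columns of the $M$ masks. So
part 1 follows from Theorems~\ref{thm:id} and~\ref{thm:mask} and a union bound.

For part 2, run Step 1 with $\tau=0$ on the minimum over studies of the estimated
absolute covariances. Outside the exceptional pairs, the true minimum is at least
$\gamma$ if there is a common parent in $W^{(S)}$, and is zero otherwise. By
Lemma~\ref{l:clip}, all errors are below $\gamma/2$ with probability at least
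$1-\delta$. As in the proof of Theorem~\ref{thm:mask}, each $H_j$ then differs in at
most $q$ features from the neighborhood of $j$ under $W^{(S)}$.
Lemma~\ref{l:peel} completes the proof.
\end{proof}

\end{document}
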